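\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ch}{\mathsf{C}}
\newcommand{\pf}{\noindent{\bf Proof.}\ \ }
\newcommand{\eop}{\hfill$\square$\medskip}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}
\title{\bf Limits of prediction for a stochastic SIR model driven by small L\'evy noise with unknown transmission period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study prediction of a stochastic SIR model with L\'evy noise of size $\varepsilon$ from at least $1/\varepsilon$ equally spaced observations on $[0,1]$. The transmission function is bounded, has $K$ harmonics, and has an unknown period at most $P\le1$. The lower bounds assume that the Brownian noise acts in the direction of transmission. For $P\le1/2$, the minimax error has order $\varepsilon$ uniformly in $K$. For $P>1/2$, Fourier coefficients of arbitrary sign and horizons $T\ge P+1/2$, it is $\min\{1,\varepsilon\cot^{4K}(\pi/(8P))\}$ up to powers of $K$, and uniform consistency is lost at an explicit multiple of $\log(1/\varepsilon)$ harmonics. Least squares attains this error up to powers of $K$ if the period is bounded away from zero. With nonnegative Fourier coefficients, by contrast, uniformly consistent prediction is possible for all $K$, even when $P=1$.
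\end{abstract}

\section{Introduction}

Many infectious diseases spread more easily at some times than at others. In the SIR model of Kermack and McKendrick \cite{KM}, this is expressed by a periodic transmission function $\beta$. The vector $S^\beta=(X,Y,Z)^\top$ of susceptible, infected and recovered populations then solves
$$
\frac{dS^\beta_t}{dt}=b(S^\beta_t)+\beta(t)v(S^\beta_t),\qquad
b(x)=\begin{bmatrix}\Lambda-\mu x_1\\-(\mu+\gamma)x_2\\ \gamma x_2-\mu x_3\end{bmatrix},\qquad
v(x)=x_1x_2\begin{bmatrix}-1\\1\\0\end{bmatrix}.
$$
Easlick and Sun \cite{ES} consider its random perturbation
\begin{equation}\label{sde}
\begin{split}
dS^\varepsilon_t&=\{b(S^\varepsilon_t)+\beta(t)v(S^\varepsilon_t)\}dt+\varepsilon\,dM_t,\\
dM_t&=\sigma(t,S^\varepsilon_t)dB_t+\int_{\{|u|\le1\}}\!\!H(t,S^\varepsilon_{t-},u)\widetilde N(dt,du)+\int_{\{|u|>1\}}\!\!G(t,S^\varepsilon_{t-},u)N(dt,du).
\end{split}
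\end{equation}
Here $B$ is a multi-dimensional Brownian motion, $N$ is an independent Poisson random measure with L\'evy measure $\nu$, and $\widetilde N$ is its compensated version. They take
\begin{equation}\label{beta}
\beta(t)=\alpha_0+\sum_{k=1}^K\Big\{\alpha_{1,k}\cos\frac{2\pi kt}{\vartheta}+\alpha_{2,k}\sin\frac{2\pi kt}{\vartheta}\Big\},
\end{equation}
with unknown $\theta=(\vartheta,\alpha_0,(\alpha_{1,k},\alpha_{2,k})_{k\le K})$, positive coefficients and $\vartheta\le1$. The process is observed at $t_k=k/n$, $0\le k\le n$, and the least-squares estimator (LSE) minimizes
$$
\Psi_{n,\varepsilon}(\beta)=n\sum_{k=1}^n\Big|S^\varepsilon_{t_k}-S^\varepsilon_{t_{k-1}}-\frac1n\{b(S^\varepsilon_{t_{k-1}})+\beta(t_{k-1})v(S^\varepsilon_{t_{k-1}})\}\Big|^2.
$$
Their general theory gives the rate $\varepsilon$ at a fixed regular parameter. They motivate (\ref{beta}) as an approximation to a general periodic function and carry out predictions on $[0,3]$ with $K=1$, expecting no new phenomenon for larger $K$.

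We determine how far the rate $\varepsilon$ extends to many harmonics. If at least two cycles are observed, it extends without loss. Suppose instead that only $\vartheta\le1$ is known and that the coefficients may have either sign, as the approximation of a general periodic function requires. In the model for population numbers of \cite{ES}, the minimax prediction error on $[0,3]$ is then
\begin{equation}\label{34}
\min\{1,\ (17+12\sqrt2)^K\varepsilon\}\qquad\text{up to powers of }K.
\end{equation}
Asymptotically, each harmonic costs a factor of about $34$. We also show that the sign restriction of \cite{ES} matters: under it, one cycle suffices for uniformly consistent prediction, whatever the number of harmonics.

Drift estimation under small noise is well developed for parameters of fixed dimension (cf. e.g., \cite{LSS}, \cite{GLV}, \cite{LMS} and \cite{KS}). Efficient estimation of the period of a signal of unknown shape is understood when the number of observed cycles tends to infinity (cf. \cite{Gol} and \cite{Cas}), and Cram\'er--Rao bounds are available for short records (cf. \cite{Chr}). Such local bounds do not detect the obstruction found here, which occurs at parameters with uniformly nondegenerate information matrices.

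The closest earlier result is the theorem of Fine and Wilf \cite{FW}. Continuous functions with periods $p$ and $q$ coincide if they agree on an interval of length $p+q$, and in general this length cannot be reduced. Its consequences for noiseless identification of integer periods are given in \cite{TV}. The role of two cycles is therefore classical. Our contribution is a quantitative version for trigonometric polynomials on shorter intervals, with the exact exponential constant for every horizon, together with the resulting minimax bounds. Exponential ill-conditioning of Fourier systems is studied in \cite{Sle}, \cite{Bar} and \cite{SU}. Zhang \cite{Zha} finds the optimal order of the exponent in extrapolation bounds for arbitrary frequencies. A bound valid for all frequencies does not depend on the periods, so it cannot give the constant or the transition below.

The paper is arranged as follows. Section 2 states the results. Section 3 applies them to the two SIR models of \cite{ES}. The proofs are given in Section 4, and Section 5 records what remains open.

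\section{Minimax bounds for SIR model with periodic transmission}

\subsection{Fourier coefficients of arbitrary sign}

The constants $\Lambda,\mu,\gamma\ge0$ and the initial state $S^\varepsilon_0=S^\beta_0\in(0,\infty)^3$ are known. We fix $\bar\beta>0$ and a horizon $T>1$. All transmission functions are measurable and satisfy $0\le\beta\le\bar\beta$. On a bounded time interval, the total population is bounded and the logarithmic derivative of each compartment is bounded below. Hence all $S^\beta$ stay in one compact subset of $(0,\infty)^3$. Fix a compact box $D\subset(0,\infty)^3$ whose interior contains this set for the interval $[0,1]$. We use the following assumptions.

\medskip
\noindent{\bf(A1)} On $[0,1]\times D$, the noise coefficients are Borel, $\sigma$ and $H(\cdot,\cdot,u)/\eta(u)$ are uniformly bounded and uniformly Lipschitz in $x$, and $|G(\cdot,\cdot,u)|\le\xi(u)$. Here $\eta,\xi$ are finite positive Borel functions with $\int_{\{|u|\le1\}}\eta^2d\nu<\infty$. The observed process is c\`adl\`ag and solves (\ref{sde}) up to its exit from $D$.

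\noindent{\bf(A2)} There is a bounded Borel function $\varphi$ such that $\sigma\varphi=v$ on $[0,1]\times D$.

\noindent{\bf(A3)} $n\varepsilon\ge1$.
\medskip

Condition (A2) is used only for lower bounds. None of our estimators uses the form of the noise.

Let $\Tr_K(p)$ be the space of real trigonometric polynomials of degree at most $K$ and period $p$, and let $\Tr_\infty(p)$ be the space of bounded measurable $p$-periodic functions. Set
$$
\B_K(P)=\{\beta:\ 0\le\beta\le\bar\beta,\ \beta\in\Tr_K(\vartheta)\text{ for some }0<\vartheta\le P\}.
$$
We write $\B_K(a,P)$ if $\vartheta\ge a$ is also required, and $\B^*_K(a,P)$ if moreover the first harmonic has amplitude $(\alpha_{1,1}^2+\alpha_{2,1}^2)^{1/2}\ge a$. On the last class, $\vartheta$ is the least period of $\beta$. With $\|\cdot\|_A$ denoting the supremum norm on $A$, the minimax prediction error over a class $\B$ is
$$
R_\varepsilon(\B)=\inf\Big\{r>0:\ \inf_{\hat S}\sup_{\beta\in\B}\Pb_\beta\big(\|\hat S-S^\beta\|_{[0,T]}>r\big)\le\frac14\Big\},
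$$
where $\hat S$ runs over all predictors based on $(S^\varepsilon_{t_k})_{k\le n}$. For $1/2<P\le1$ and $t\ge1$, define
$$
\Gamma_P(t)=4\arccosh\frac{\sin\big(\frac{\pi}{2P}\min\{t-\frac12,P\}\big)}{\sin\frac{\pi}{4P}},\qquad
\Gamma_P=4\log\cot\frac{\pi}{8P}.
$$
The function $\Gamma_P(t)$ increases from $0$ at $t=1$ and equals $\Gamma_P$ for $t\ge P+1/2$.

The positive constants $c,C,\varepsilon_0$ below may depend on the model and on $P,T,a$, but never on $K,n,\varepsilon,\beta$. Likewise, $O_\Pb$ refers to $\varepsilon\to0$ and is uniform in $K$, $n$ and the true $\beta$.

\begin{thm}\label{thm1}
Assume (A1)--(A3) and let $\varepsilon\le\varepsilon_0$.

(i) If $0<P\le1/2$, then $c\varepsilon\le R_\varepsilon(\B_K(P))\le C\varepsilon$ for $1\le K\le\infty$.

(ii) If $1/2<P\le1$, then for $1\le K<\infty$,
$$
cK^{-8}\min\{\varepsilon,e^{-K\Gamma_P}\}\,e^{K\Gamma_P(T)}\le R_\varepsilon(\B_K(P))\le C\min\{1,K^3\varepsilon e^{K\Gamma_P(T)}\}.
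$$
\end{thm}

The bounds in (ii) agree up to powers of $K$ whenever $T\ge P+1/2$ or $\varepsilon\le e^{-K\Gamma_P}$. The next result locates the loss of consistency. It involves the matrix
$$
I(\theta)=\int_0^1|v(S^\beta_t)|^2\,\nabla_\theta\beta(t)\nabla_\theta\beta(t)^\top dt,
$$
whose inverse appears in the limit law of the LSE in \cite[Theorem 2.2]{ES}.

\begin{thm}\label{thm2}
Assume (A1)--(A3), $1/2<P\le1$ and $T\ge P+1/2$. Let $K=K_\varepsilon$ be positive integers with $K/\log(1/\varepsilon)\to\kappa\in[0,\infty]$ as $\varepsilon\to0$.

(i) If $\kappa\Gamma_P<1$, then $R_\varepsilon(\B_K(P))=\varepsilon^{1-\kappa\Gamma_P+o(1)}$. For every $a>0$, the period has a uniformly consistent estimator on $\B^*_K(a,P)$.

(ii) If $\kappa\Gamma_P>1$, then there are fixed numbers $a>0$ and $q<p$ with the following property. For all small $\varepsilon$ there are $\beta_0,\beta_1\in\B^*_K(a,P)$, with periods $p$ and $q$, such that
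$$
\|S^{\beta_0}-S^{\beta_1}\|_{[0,T]}\ge a,
$$
while the total variation distance between the two laws of $(S^\varepsilon_t)_{0\le t\le1}$ tends to zero. Thus neither the trajectory nor the period has a uniformly consistent estimator on $\B^*_K(a,P)$. At both parameters, all eigenvalues of $I(\theta)$ are at least $a$.
\end{thm}

\begin{rem}\rm
The exponential factor is due to the single unknown number $\vartheta$. If $\vartheta\le1$ is known, the primitive $W$ of the difference of two candidates satisfies $W(t+\vartheta)=W(t)+W(\vartheta)$. Lemmas \ref{ode} and \ref{stat} then give an error of order $\varepsilon$ for all $K$.
\end{rem}

\subsection{Application to least squares and nonnegative coefficients}

A superscript $+$ on a class means that all $\alpha_{1,k},\alpha_{2,k}$ are required to be nonnegative. This is the closure of the sign restriction in \cite{ES}.

\begin{thm}\label{thm3}
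Assume (A1) and (A3). Let $1/2<P\le1$, $0<a<P$ and $K<\infty$. Let $\hat\beta$ minimize $\Psi_{n,\varepsilon}$ over a class $\B$ containing the true $\beta$.

(i) If $\B=\B_K(a,P)$, then $\|S^{\hat\beta}-S^\beta\|_{[0,T]}=O_\Pb(K^8\varepsilon e^{K\Gamma_P(T)})$.

(ii) If $\B=\B^+_K(a,P)$, then $\|S^{\hat\beta}-S^\beta\|_{[0,T]}=O_\Pb(K^9\varepsilon)$.
\end{thm}

The proof of Theorem \ref{thm1} shows that its lower bound (ii) also holds for $\B_K(a,P)$. Hence, under (A2) and for $T\ge P+1/2$, no predictor improves on the worst-case error of least squares over this class by more than a power of $K$. With nonnegative coefficients, consistency needs no bound on $K$ at all.

\begin{thm}\label{thm4}
Assume (A1) and (A3). Then $R_\varepsilon(\B^+_\infty(1))\to0$ as $\varepsilon\to0$.
\end{thm}

\section{SIR models for population numbers and proportions}

\subsection{Model for population numbers}

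In \cite[Section 3]{ES}, $\sigma$ is $\sigma_0x_1x_2x_3$ times the $3\times3$ identity matrix, with $\sigma_0>0$. The jumps have finite intensity and are bounded on $D$, so after relabelling the marks they form the $G$-term of (\ref{sde}). Thus (A1) holds, and (A2) holds with $\varphi=(-1,1,0)^\top/(\sigma_0x_3)$.

For $P=1$ and $T=3$, we have $e^{\Gamma_1(3)}=(1+\sqrt2)^4=17+12\sqrt2$, which gives (\ref{34}). With coefficients of arbitrary sign, the critical number of harmonics is, to first order,
$$
\frac{\log(1/\varepsilon)}{4\log(1+\sqrt2)}\approx0.284\log(1/\varepsilon).
$$
The predictions in \cite{ES} start from a new initial state. Our bounds also apply to that task, since Lemma \ref{ode} holds for every fixed positive initial state.

\subsection{Model for population proportions}

In \cite[Section 4]{ES}, $\Lambda=\mu=0$ and $\sigma=\sigma_0x_1x_2x_3(-1,2,-1)^\top$. Condition (A1) holds, so all our upper bounds apply. Condition (A2) fails, and we claim no lower bound for this noise. If the Brownian noise instead perturbs the contact rate, so that $\sigma=\sigma_0v$, then all the results apply.

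\section{Proofs of main results}

We write $\I h(t)=\int_0^th$ and $\Delta_qh(t)=h(t+q)-h(t)$. The Chebyshev polynomial of degree $j$ is denoted by $\Ch_j$. We use Bernstein's inequality $\|f'\|_{\mathbb R}\le(2\pi K/p)\|f\|_{\mathbb R}$ for $f\in\Tr_K(p)$.

\subsection{Proof of Theorem \ref{thm1}}

The first two lemmas are a standard reduction to a modulus of continuity (cf. \cite{DL}).

\begin{lem}\label{ode}
For fixed $t_1>0$ and $W=\I(\beta_1-\beta_0)$,
$$
c\|W\|_{[0,t_1]}\le\|S^{\beta_1}-S^{\beta_0}\|_{[0,t_1]}\le C\|W\|_{[0,t_1]}.
$$
\end{lem}
\pf We have
$$
S^{\beta_1}_t-S^{\beta_0}_t=\int_0^tr_s\,ds+\int_0^tv(S^{\beta_1}_s)\,dW(s),\qquad|r_s|\le C|S^{\beta_1}_s-S^{\beta_0}_s|.
$$
The function $v(S^{\beta_1}_s)$ is uniformly Lipschitz in $s$. Integration by parts and Gronwall's inequality give the upper bound. The same identity shows that $V(t)=\int_0^tv_2(S^{\beta_1}_s)dW(s)$ is bounded by $C\|S^{\beta_1}-S^{\beta_0}\|_{[0,t_1]}$. Since $v_2(S^{\beta_1}_s)\ge c$, integration by parts in $W=\int dV/v_2(S^{\beta_1})$ gives the lower bound.\eop

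\begin{lem}\label{stat}
Assume (A1) and (A3), and let $\B$ be any class of transmission functions.

(i) There is a $\B$-valued estimator $\hat\beta$ with $\|\I(\hat\beta-\beta)\|_{[0,1]}=O_\Pb(\varepsilon)$, uniformly in $\B$ and $\beta\in\B$.

(ii) Under (A2), the total variation distance between the laws of $(S^\varepsilon_t)_{t\le1}$ under $\beta_0$ and $\beta_1$ is at most $C\varepsilon^{-1}\|\beta_1-\beta_0\|_{L^2[0,1]}+o(1)$, uniformly in $\beta_0,\beta_1$. Consequently, there is $c_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $\beta_0,\beta_1\in\B$,
\begin{equation}\label{two}
\|\beta_1-\beta_0\|_{L^2[0,1]}\le c_0\varepsilon\quad\Longrightarrow\quad R_\varepsilon(\B)\ge c\|\I(\beta_1-\beta_0)\|_{[0,T]}.
\end{equation}
\end{lem}
\pf Compose $b,v,\sigma,H,G,\varphi$ with the nearest-point projection onto $D$. By interlacing, the modified equation has a unique strong solution (cf. \cite[Chapter 6]{App}). For this solution, uniformly over predictable $\phi$ with $|\phi|\le1$,
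\begin{equation}\label{noise}
\Big\|\int_0^\cdot\phi^\top dM\Big\|_{[0,1]}=O_\Pb(1),\qquad\|S^\varepsilon-S^\beta\|_{[0,1]}=O_\Pb(\varepsilon).
\end{equation}
Indeed, Doob's inequality bounds the martingale part, and the large jumps contribute at most the finite variable $\int_0^1\int_{\{|u|>1\}}\xi\,dN$. The second estimate follows by Gronwall's inequality. The probability of leaving $D$ therefore tends to zero uniformly. From now on we use the modified equation, which changes all probabilities by a uniform $o(1)$.

(i) Take a countable subclass whose trajectories are dense, in $C[0,1]$, among those of $\B$. Let $\hat\beta$ be its first member that minimizes $\max_k|S^\varepsilon_{t_k}-S^{\hat\beta}_{t_k}|$ to within $\varepsilon$. Trajectories are uniformly Lipschitz, so
$$
\|S^{\hat\beta}-S^\beta\|_{[0,1]}\le2\|S^\varepsilon-S^\beta\|_{[0,1]}+\varepsilon+C/n.
$$
Now use (\ref{noise}), (A3) and Lemma \ref{ode}.

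(ii) Start from the solution with transmission $\beta_0$ and put $\phi_t=\varepsilon^{-1}(\beta_1-\beta_0)(t)\varphi(t,S^\varepsilon_{t-})$. This process is bounded. Under the measure with density $\exp(\int_0^1\phi^\top dB-\frac12\int_0^1|\phi|^2dt)$, the process $B-\int\phi\,dt$ is Brownian and $N$ keeps its compensator (Girsanov's theorem, \cite[Section III.3]{JS}). As $\sigma\varphi=v$, the process $S^\varepsilon$ now solves the equation with transmission $\beta_1$. The relative entropy is at most $C\varepsilon^{-2}\|\beta_1-\beta_0\|^2_{L^2[0,1]}$, and Pinsker's inequality gives the first assertion.

Choose $c_0,\varepsilon_0$ so that the total variation distance in (\ref{two}) is at most $1/4$. If $2r<\|S^{\beta_1}-S^{\beta_0}\|_{[0,T]}$, the two probabilities of an error exceeding $r$ sum to at least $3/4$ for any predictor. Lemma \ref{ode} gives (\ref{two}).\eop

We next prove the extrapolation inequality. For $0<\ell<P$ and $x\ge0$, put
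$$
\chi_\ell(x)=2\arccosh\frac{\sin\big(\frac\pi P\min\{\frac\ell2+x,\frac P2\}\big)}{\sin\frac{\pi\ell}{2P}}.
$$
The derivative of $y\mapsto\arccosh(\sin y/\sin y_0)$ is $\cos y/(\sin^2y-\sin^2y_0)^{1/2}$, which decreases to $0$ on $(y_0,\pi/2]$. Hence $\chi_\ell$ is nondecreasing, concave and differentiable for $x>0$, with $\chi_\ell(0)=0$. The following is the classical Chebyshev inequality on an arc (cf. \cite[Section 5.1]{BE}).

\begin{lem}\label{cheb}
If $u$ is a complex trigonometric polynomial of degree at most $K$ and period $p\le P$, then $|u(x)|\le e^{K\chi_\ell(x)}\|u\|_{[-\ell,0]}$ for $x\ge0$.
\end{lem}
\pf The case $p\le\ell$ is immediate. Otherwise, translate the interval to $[-\ell/2,\ell/2]$. After multiplying by a constant and taking the real part, we may assume that $u$ is real and $|u|\le1$ there. The function $F(s)=\Ch_{2K}(\sin(\pi s/p)/\sin(\pi\ell/(2p)))$ belongs to $\Tr_K(p)$ and equals $\pm1$ alternately at $2K+1$ points of this interval. If $|u(s)|>F(s)$ for some $\ell/2<|s|\le p/2$, then $F-(F(s)/u(s))u$ is a nonzero element of $\Tr_K(p)$ with $2K+1$ zeros in a period, which is impossible. This proves the bound with $p$ in place of $P$. That bound is nondecreasing in $p$, because $y\cot y$ decreases to $0$ on $(0,\pi/2]$.\eop

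The next lemma bounds extrapolation in a sum of two spaces by giving half of the observation interval to each. It needs no separation between their frequencies.

\begin{lem}\label{sum}
Let $E_1,E_2$ be translation-invariant linear spaces of bounded continuous complex functions on $\mathbb R$. Suppose that $\ell>0$, $A\ge1$, $\rho\ge0$ and
$$
|u(x)|\le Ae^{\rho x}\|u\|_{[-\ell,0]},\qquad u\in E_1\cup E_2,\ x\ge0.
$$
Then, for $u\in E_1+E_2$, $0<\delta\le1$ and integers $j\ge1$,
$$
|u(j\delta)|\le4A^2\delta^{-2}e^{(\rho+1)(j+1)\delta}\|u\|_{[-2\ell-\delta,0]}.
$$
\end{lem}
\pf Fix $\zeta\in\mathbb C$ with $|\zeta|=e^{-(\rho+1)\delta}$. On bounded continuous functions, define $Vu(t)=\zeta u(t+\delta)$ and $U=\sum_{j\ge1}V^j$. Then $(V^{-1}-1)U=1$. For $u\in E_i$, we have $|Uu(0)|\le(A/\delta)\|u\|_{[-\ell,0]}$. By the Hahn--Banach and Riesz theorems and translation invariance, $U$ agrees on $E_i$ with an operator
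$$
Q_iu(t)=\int_{[-\ell,0]}u(t+s)\,m_i(ds),
$$
where the complex measure $m_i$ has total variation at most $A/\delta$. All these operators commute, so $(U-Q_1)(U-Q_2)$ vanishes on $E_1+E_2$. Applying $V^{-1}-1$ gives
$$
U=Q_1+Q_2-(V^{-1}-1)Q_1Q_2\qquad\text{on }E_1+E_2.
$$
Evaluation at $0$ yields
$$
\Big|\sum_{j\ge1}\zeta^ju(j\delta)\Big|\le4A^2\delta^{-2}e^{(\rho+1)\delta}\|u\|_{[-2\ell-\delta,0]}.
$$
This holds for every $\zeta$ on the circle, and Cauchy's coefficient estimate finishes the proof.\eop

\begin{lem}\label{extra}
Let $f\in\Tr_K(p)$ and $g\in\Tr_K(q)$ with $p,q\le P$, and let $W=\I(f-g)$. Then
$$
\|W\|_{[0,T]}\le\begin{cases}(1+8T)\|W\|_{[0,1]},&P\le1/2,\ K\le\infty,\\
CK^3e^{K\Gamma_P(T)}\|W\|_{[0,1]},&1/2<P\le1,\ K<\infty.\end{cases}
$$
\end{lem}
\pf Let $P\le1/2$, and replace $q$ by a multiple in $(1/4,1/2]$. The function $\Delta_qW(t)=\int_t^{t+q}f-\int_0^qg$ is $p$-periodic. Since $p+q\le1$, it is bounded by $2\|W\|_{[0,1]}$. Summing at most $4T$ increments proves the first bound.

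Let $P>1/2$, and put
$$
\delta=\frac1{6K},\quad\ell=\frac{1-3\delta}2,\quad\tau=\frac{T-1}2,\quad\rho=K\chi_\ell'(\tau),\quad A=e^{K\chi_\ell(\tau)-\rho\tau}.
$$
Concavity gives $A\ge1$, $\rho\le K\chi_\ell(\tau)/\tau\le CK$ and $e^{K\chi_\ell(x)}\le Ae^{\rho x}$. By Lemma \ref{cheb}, Lemma \ref{sum} applies to the complexifications of $\Tr_K(p)$ and $\Tr_K(q)$.

Write $t\in(1,T]$ as $t_0+J\delta$ with $t_0\in(1-\delta,1]$. The function $u(x)=\int_{t_0+x-\delta}^{t_0+x}(f-g)$ belongs to $\Tr_K(p)+\Tr_K(q)$, and $\|u\|_{[-2\ell-\delta,0]}\le2\|W\|_{[0,1]}$. As $J\delta\le2\tau+\delta$, we get
$$
|u(j\delta)|\le CK^2e^{2K\chi_\ell(\tau)}\|W\|_{[0,1]},\qquad1\le j\le J.
$$
The map $\ell\mapsto\chi_\ell(\tau)$ is Lipschitz on $[1/4,1/2]$ and $2\chi_{1/2}(\tau)=\Gamma_P(T)$. Hence $2K\chi_\ell(\tau)\le K\Gamma_P(T)+C$. Finally, $W(t)=W(t_0)+\sum_{j=1}^Ju(j\delta)$ and $J\le CK$.\eop

For the lower bound, we convert one trigonometric polynomial of period $2q$ into a difference of two with periods close to $q$. Moving frequencies by a rational multiplier is a classical device for nonharmonic Fourier series (cf. \cite{Red}). We use a causal multiplier, so that norms on all intervals $[0,t]$ are controlled together.

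\begin{lem}\label{double}
Let $m\ge3$ and $J\ge1$ be integers, and let $1/2<q<p\le1$ with $q=p(m-1)/m$. Denote by $k_j$ the $j$-th positive integer not divisible by $m$. For every $w\in\Tr_{2J}(2q)$ with $w(0)=0$, there are $f\in\Tr_{k_J}(p)$ and $g\in\Tr_J(q)$ such that, with $L=J^2$,
\begin{gather}
\|f-g\|_{L^2[0,1]}\le CL\|w\|_{[0,1]},\qquad\|\I(f-g)\|_{[0,T]}\ge cL^{-1}\|\I w\|_{L^2[0,T]},\label{d1}\\
\|f\|_{\mathbb R}+\|g\|_{\mathbb R}+\|f'\|_{L^2[0,p]}+\|g'\|_{L^2[0,q]}\le CmL\|w'\|_{\mathbb R}.\label{d2}
\end{gather}
Here $c,C$ depend only on $T$. If $m-1$ divides $J$, then $L$ can be taken independent of $J$ and $w$. In that case the first harmonics of $f$ and $g$ have amplitudes at least $L^{-1}|\Phi(2\pi/p)|$ and $L^{-1}|\Phi(2\pi/q)|$, where $\Phi(\omega)=\int_0^{2q}w(t)e^{-i\omega t}dt$.
\end{lem}
\pf Put $x_j=2\pi(j-\frac12)/q$ and $y_j=2\pi k_j/p$. If $k_j=lm+r$ with $0<r<m$, then $j=l(m-1)+r$ and $y_j=2\pi(j-r/m)/q$. Thus $x_j$ and $y_j$ both lie in $(2\pi(j-1)/q,2\pi j/q)$. Define
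$$
\Pi(z)=\prod_{j=1}^J\frac{z^2+x_j^2}{z^2+y_j^2}.
$$
The Laplace transform $\mathcal Lw$ is a real rational function vanishing at infinity. Its poles are simple and lie among $\pm ix_j$, $1\le j\le J$, and $2\pi ij/q$, $|j|\le J$. The same is true of $\Pi\,\mathcal Lw$, with $y_j$ in place of $x_j$. Hence $\Pi\,\mathcal Lw$ is the Laplace transform of a function $h=f-g$, where $g\in\Tr_J(q)$ and $f\in\Tr_{k_J}(p)$ contains only the harmonics $k_1,\dots,k_J$.

For $\operatorname{Re}z=1$, let $\phi(x)=\log|z-ix|$. Then $|\phi'(x)|\le|z-ix|^{-1}$ and $|\phi''(x)|\le|z-ix|^{-2}$. With $\Omega=2\pi J/q$, the location of $x_j$ and $y_j$ gives
$$
\big|\log|\Pi(z)|\big|\le\int_{-\Omega}^{\Omega}\frac{dx}{|z-ix|}\le2\log(1+2\Omega).
$$
So $|\Pi|^{\pm1}\le CJ^2$ on this line.

If $m-1$ divides $J$, split $[-\Omega,\Omega]$ into blocks $[l\Omega_0,(l+1)\Omega_0]$, where $\Omega_0=2\pi m/p=2\pi(m-1)/q$. Each block contains $m-1$ of the points $\pm x_j$ and $m-1$ of the points $\pm y_j$, and both sets are symmetric about its midpoint. By Taylor's formula, the block contributes at most $C_m\max|z-ix|^{-2}$ in absolute value to $\log|\Pi(z)|$, the maximum being over the block. The sum over blocks is bounded independently of $J$ and $\operatorname{Im}z$. In both cases, therefore, $|\Pi|^{\pm1}\le CL$ on $\operatorname{Re}z=1$.

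Since $\Pi(\infty)=1$, multiplication of Laplace transforms by $\Pi$ is a Volterra operator $\mathcal Vu(t)=u(t)+\int_0^t\varrho(t-s)u(s)ds$ with bounded kernel. Its inverse has the same form. Extending $u$ by zero after time $t$ and applying Plancherel's theorem on $\operatorname{Re}z=1$, we find
$$
\|\mathcal V^{\pm1}u\|_{L^2[0,t]}\le CLe^t\|u\|_{L^2[0,t]}.
$$
As $h=\mathcal Vw$ and $\I h=\mathcal V\I w$, this proves (\ref{d1}).

Since $w(0)=0$, we have $h(0)=0$ and $h'=\mathcal Vw'$. Thus $\|h\|_{[0,2]}+\|h'\|_{L^2[0,2]}\le CL\|w'\|_{\mathbb R}$. Moreover, $\Delta_qf=\Delta_qh$ and $|e^{iy_jq}-1|\ge2\sin(\pi/m)\ge4/m$. Parseval's identity gives $\|f'\|_{L^2[0,p]}\le(m/2)\|h'\|_{L^2[0,2]}$. Now (\ref{d2}) follows, because $f$ has mean zero and $g=f-h$ on $[0,q]$.

Finally, let $m-1$ divide $J$. The points $2\pi/p$ and $2\pi/q$ are interior to $[0,\Omega_0]$. At $z=2\pi i/p$ and $z=2\pi i/q$, the block estimate still bounds the contribution of all other blocks. The factors from $[0,\Omega_0]$ do not depend on $J$. Their product is finite and nonzero at $2\pi i/q$, and it has a simple pole at $2\pi i/p=iy_1$ because $m\ge3$ implies $y_1\ne x_1$. The complex Fourier coefficients of $h$ are the residues of $\Pi\,\mathcal Lw$, and $\mathcal Lw(i\omega)=\Phi(\omega)/(1-e^{-2iq\omega})$. This gives the last assertion, after enlarging $L$.\eop

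\noindent{\bf Proof of Theorem \ref{thm1}.}\ \ For the upper bounds, use the predictor $S^{\hat\beta}$ with $\hat\beta$ from Lemma \ref{stat}(i), and apply Lemmas \ref{extra} and \ref{ode}. The error is also bounded by a constant, since all trajectories are. For the lower bound in (i), apply (\ref{two}) to the constants $\bar\beta/2$ and $\bar\beta/2+c_0\varepsilon$.

For the lower bound in (ii), fix $q_0\in(1/2,P)$. Take $p=P$, $J=K$ and $m=K+m_0$, where the constant $m_0\ge2$ ensures $q=P(m-1)/m\ge q_0$. Then $k_J=K$ and $P-q\le1/K$. Let
$$
w(t)=\Ch_{4K}\left(\frac{\sin(\pi(t-\frac12)/(2q))}{\sin(\pi/(4q))}\right)-1.
$$
We have $w\in\Tr_{2K}(2q)$, $w(0)=0$ and $\|w\|_{[0,1]}\le2$. Also, $w(t)=\cosh(K\Gamma_q(t))-1$ on $[1,q+\frac12]$ and $\|w\|_{\mathbb R}\le2e^{K\Gamma_P}$. By Bernstein's inequality, $\|w'\|_{\mathbb R}\le CKe^{K\Gamma_P}$.

Put $t_1=\min\{T,q+\frac12\}$ and $c_1=\frac12\min\{T-1,q_0-\frac12\}$. The map $(q,t)\mapsto\Gamma_q(t)$ is positive and Lipschitz on $[q_0,P]\times[1+c_1,T]$, and $\Gamma_q(t_1)=\Gamma_q(T)$. Hence $w\ge ce^{K\Gamma_P(T)}$ on $[t_1-c_1/K,t_1]$, which implies $\|\I w\|_{L^2[0,T]}\ge cK^{-3/2}e^{K\Gamma_P(T)}$. Lemma \ref{double} gives $f\in\Tr_K(p)$ and $g\in\Tr_K(q)$ with
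\begin{gather*}
\|f-g\|_{L^2[0,1]}\le CK^2,\qquad\|f\|_{\mathbb R}+\|g\|_{\mathbb R}\le CK^4e^{K\Gamma_P},\\
\|\I(f-g)\|_{[0,T]}\ge cK^{-7/2}e^{K\Gamma_P(T)}.
\end{gather*}
Let $\lambda=c_2K^{-4}\min\{\varepsilon,e^{-K\Gamma_P}\}$ with $c_2$ small. Then $\bar\beta/2+\lambda f$ and $\bar\beta/2+\lambda g$ belong to $\B_K(q_0,P)$ and satisfy the hypothesis of (\ref{two}). The lower bound follows.\eop

\subsection{Proof of Theorem \ref{thm2}}

(i) The formula for $R_\varepsilon$ follows from Theorem \ref{thm1}(ii). Take $\hat\beta$ from Lemma \ref{stat}(i) for the class $\B^*_K(a,P)$. Name $\hat\beta,\beta$ as $f,g$ so that their periods satisfy $p\ge q$, and put $W=\I(f-g)$. By Lemma \ref{extra} with horizon $2$, $\|W\|_{[0,2]}\to0$ in probability, uniformly over the class. The first harmonic of the $p$-periodic function $\Delta_qW$ has amplitude at least
$$
a\,\frac p\pi\sin\frac{\pi q}p\ge a\,\frac{q(p-q)}p\ge a^2(p-q),
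$$
and at most $4\|W\|_{[0,2]}$. Thus the period of $\hat\beta$ is uniformly consistent.

(ii) Here $K\to\infty$. Choose $p<P$ close to $P$, then $m\ge3$ large, and then $\delta\in(0,1/8)$ small. With $q=p(m-1)/m$ and $\ell=1+2\delta$, we can arrange that
$$
\ell<2q,\qquad\delta<P-q,\qquad\kappa\Big(1-\frac1m\Big)\Gamma'>1,\quad\text{where }\Gamma'=4\log\cot\frac{\pi\ell}{8q}.
$$
These choices remain fixed, and constants may now depend on them. Let $J=(m-1)\lfloor K/m\rfloor$, so that $k_J\le K$. Define
$$
F_J(t)=1+\Ch_{4J}\left(\frac{\sin(\pi(t-\frac12)/(2q))}{\sin(\pi\ell/(4q))}\right),\qquad A_J=\int_0^{2q}F_J(t)dt.
$$
On $[-\delta,1+\delta]$ we have $0\le F_J\le2$. On $[1+\delta,2q-\delta]$ we have $F_J=1+\cosh(J\phi)$, where $\phi\ge0$ is continuous, does not depend on $J$, and attains its maximum $\Gamma'$ only at $t_*=q+\frac12$. Hence $A_J=e^{J\Gamma'+o(J)}$, so $A_J^{-1}=o(\varepsilon)$. Moreover, $F_J/A_J$ converges weakly on $\mathbb R/2q\mathbb Z$ to the unit mass at $t_*$.

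Let $\psi$ be a smooth even probability density supported in $[-\delta,\delta]$, and put
$$
w=A_J^{-1}\{F_J*\psi-(F_J*\psi)(0)\}\in\Tr_{2J}(2q).
$$
Then $w(0)=0$, $\|w\|_{[0,1]}\le2/A_J$ and $\|w'\|_{\mathbb R}\le\|\psi'\|_{\mathbb R}$. Also, $w\to\psi(\cdot-t_*)$ uniformly on $[0,2q]$. Since $t_*+\delta<\min\{T,2q\}$, we get $\|\I w\|_{L^2[0,T]}\ge c$ for small $\varepsilon$. For $0<\omega\le4\pi$, we have $|\Phi(\omega)|\to\int\psi(t)\cos(\omega t)dt>0$.

Apply Lemma \ref{double} with $L$ independent of $J$. The resulting $f,g$ are uniformly bounded, and so are the $L^2$ norms of their derivatives over a period. Their first harmonics are bounded away from zero, and
$$
\|f-g\|_{L^2[0,1]}=o(\varepsilon),\qquad\|\I(f-g)\|_{[0,T]}\ge c.
$$
The function $e_0(t)=\cos(2\pi mt/p)$ is harmonic number $m$ for the period $p$ and harmonic number $m-1\ge2$ for the period $q$. For a small fixed $\lambda>0$, set
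$$
\beta_0=\bar\beta/2+\lambda(f+\iota e_0),\qquad\beta_1=\bar\beta/2+\lambda(g+\iota e_0),\qquad\iota\in\{-1,0,1\}.
$$
By the triangle inequality, for each $i$ at most one value of $\iota$ violates
\begin{equation}\label{overlap}
\|\beta_i'\|_{L^2[0,1-p]}\ge\frac\lambda2\|e_0'\|_{L^2[0,1-p]}.
\end{equation}
Choose $\iota$ so that (\ref{overlap}) holds for both. Then $\beta_0,\beta_1\in\B^*_K(a,P)$ for a small fixed $a$. Lemmas \ref{ode} and \ref{stat}(ii) give the separation of the trajectories and the convergence in total variation.

It remains to bound $I(\theta)$. Let $\beta$ be either function and $\vartheta\le p$ its period. The derivative of $\beta$ in a parameter direction $(x,\alpha)\in\mathbb R\times\mathbb R^{2K+1}$ is
$$
u(t)=-xt\beta'(t)/\vartheta+u_\alpha(t),
$$
where $u_\alpha\in\Tr_K(\vartheta)$ has coefficient vector $\alpha$. Since $\Delta_\vartheta u=-x\beta'$, (\ref{overlap}) gives $|x|\le C\|u\|_{L^2[0,1]}$. Parseval's identity and $\|\beta'\|_{L^2[0,\vartheta]}\le C$ then give $|\alpha|\le C\|u\|_{L^2[0,1]}$. As $|v(S^\beta_t)|\ge c$, all eigenvalues of $I(\theta)$ are bounded below by a positive constant. Decreasing $a$ completes the proof.\eop

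\subsection{Proof of Theorem \ref{thm3}}

We use Videnskii's inequality in the following form (cf. \cite[Section 5.1]{BE}): if $u\in\Tr_K(2\pi)$, $K\ge2$ and $0<\omega\le\pi/2$, then $\|u'\|_{[-\omega,\omega]}\le2K^2\cot(\omega/2)\|u\|_{[-\omega,\omega]}$.

\begin{lem}\label{markov}
Let $f\in\Tr_K(p)$, $g\in\Tr_K(q)$ and $h=f-g$, where $a\le q\le p\le1$ and $K<\infty$.

(i) We have $\|h'\|_{[0,1]}\le CK^2\|h\|_{[0,1]}$.

(ii) If the coefficients $\alpha_{1,k},\alpha_{2,k}$ of $f$ are nonnegative, then $\|h\|_{[0,T]}\le CK^4\|h\|_{[0,1]}$.
\end{lem}
\pf In this proof, $\|\cdot\|=\|\cdot\|_{[0,1]}$.

(i) Videnskii's inequality gives $|u'(0)|\le A\|u\|_{[-a/4,0]}$ on $\Tr_K(p)$ and on $\Tr_K(q)$, with $A=CK^2\ge1$. As in Lemma \ref{sum}, differentiation agrees on these spaces with operators $Q_1,Q_2$ given by measures on $[-a/4,0]$ of total variation at most $A$. Hence $h''=(Q_1+Q_2)h'-Q_1Q_2h$. This gives $|h''|\le2A\|h'\|+A^2\|h\|$ on $[1/2,1]$, and by reflection on $[0,1/2]$. Taylor's formula gives $\|h'\|\le2\|h\|/\delta+\delta\|h''\|/2$ for $0<\delta\le1/2$. Taking $\delta=1/(2A)$, we obtain $\|h'\|\le9A\|h\|$.

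(ii) Put $r=\|h\|+\|h'\|$. Periodicity gives
$$
f(q)-f(0)=h(q)-h(0),\qquad f(-q)-f(0)=h(p-q)-h(p),
$$
and the same identities hold for $f'$ and $h'$. Let $x_k\in[-\frac12,\frac12)$ be congruent to $kq/p$ modulo $1$. Adding and subtracting the identities shows that each of
\begin{gather*}
\sum_k\alpha_{1,k}(1-\cos2\pi x_k),\qquad\sum_k\alpha_{2,k}\sin2\pi x_k,\\
\sum_kk\alpha_{2,k}(1-\cos2\pi x_k),\qquad\sum_kk\alpha_{1,k}\sin2\pi x_k
\end{gather*}
has absolute value at most $Cr$. With $d_k=k\alpha_{1,k}+\alpha_{2,k}\ge0$, it follows that
$$
\sum_kd_kx_k^2\le CKr,\qquad\Big|\sum_kd_k\sin2\pi x_k\Big|\le Cr.
$$
By the first inequality, the indices with $|x_k|\ge1/(4K)$ contribute at most $CK^2r$ to $\sum_kd_k|x_k|$. For any two remaining indices $k,l$, the integer $lx_k-kx_l$ has absolute value below $1/2$ and so vanishes. The remaining $x_k$ therefore have a common sign, and they satisfy $|\sin2\pi x_k|\ge4|x_k|$. By the second inequality, they too contribute at most $CK^2r$. Thus
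$$
\|\Delta_qh\|_{\mathbb R}=\|\Delta_qf\|_{\mathbb R}\le2\pi\sum_kd_k|x_k|\le CK^2r.
$$
Sum at most $T/a$ increments and use (i).\eop

\noindent{\bf Proof of Theorem \ref{thm3}.}\ \ Put $h=\hat\beta-\beta$ and $v_k=v(S^\varepsilon_{t_{k-1}})$, and let $r_k$ be the $k$-th residual vector in $\Psi_{n,\varepsilon}(\beta)$. The inequality $\Psi_{n,\varepsilon}(\hat\beta)\le\Psi_{n,\varepsilon}(\beta)$ reads
\begin{equation}\label{basic}
\frac1n\sum_{k=1}^n|v_k|^2h(t_{k-1})^2\le2\sum_{k=1}^nh(t_{k-1})v_k^\top r_k.
\end{equation}
Bernstein's inequality gives $|\beta'|\le CK$, so
$$
|r_k-\varepsilon(M_{t_k}-M_{t_{k-1}})|\le\frac Cn\Big(\|S^\varepsilon-S^\beta\|_{[0,1]}+\frac Kn\Big).
$$
By (\ref{noise}) and (A3), $\max_l|\sum_{k\le l}v_k^\top r_k|=O_\Pb(K\varepsilon)$. Summation by parts and Lemma \ref{markov}(i) bound the right side of (\ref{basic}) by $O_\Pb(K^3\varepsilon)\|h\|_{[0,1]}$.

By the same lemma, $|h|\ge\|h\|_{[0,1]}/2$ on a subinterval of $[0,1]$ of length $cK^{-2}$. If $n\ge C_1K^2$ with $C_1$ large, the left side of (\ref{basic}) is therefore at least $cK^{-2}\|h\|^2_{[0,1]}$. Hence $\|h\|_{[0,1]}=O_\Pb(K^5\varepsilon)$. If $n<C_1K^2$, this estimate is immediate, because $|h|\le\bar\beta$ and $K^2\varepsilon>1/C_1$. Part (i) now follows from Lemmas \ref{extra} and \ref{ode}, and part (ii) from Lemmas \ref{markov}(ii) and \ref{ode}.\eop

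\subsection{Proof of Theorem \ref{thm4}}

\begin{lem}\label{one}
If $f,g\in\B^+_\infty(1)$ agree almost everywhere on $[0,1]$, then they agree almost everywhere on $\mathbb R$.
\end{lem}
\pf Let their periods be $p\ge q$, and put $d=p-q$ and $\omega_k=2\pi k/p$. We may assume $d>0$. For almost every $t\in(0,d)$,
\begin{equation}\label{shift}
f(t)=g(t)=g(t+q)=f(t+q)=f(t-d).
\end{equation}
Let $\alpha_{1,k},\alpha_{2,k}$ be the coefficients of $f$. Integrating (\ref{shift}) over $(0,d)$, we get
$$
\sum_k\alpha_{2,k}(1-\cos\omega_kd)/\omega_k=0.
$$
The Fej\'er means of $f$ at $0$ are bounded, so $\sum_k\alpha_{1,k}<\infty$. Thus the even part $f_e$ of $f$ has a continuous version. Replacing $t$ by $d-t$ in (\ref{shift}) gives $f(-t)=f(d-t)$, and adding this to (\ref{shift}) gives $f_e(t)=f_e(d-t)$ on $(0,d)$. Letting $t\downarrow0$, we get
$$
\sum_k\alpha_{1,k}(1-\cos\omega_kd)=0.
$$
All terms in the two sums are nonnegative. Hence every harmonic present in $f$ has period $d$, and so $f$ has period $q=p-d$. Since $f=g$ almost everywhere on $[0,q]$, the lemma follows.\eop

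\noindent{\bf Proof of Theorem \ref{thm4}.}\ \ By passing to a multiple, each member of $\B^+_\infty(1)$ can be given a period in $[1/2,1]$, and its coefficients remain nonnegative. Consider any sequence in this class. By the Arzel\`a--Ascoli theorem, along a subsequence the periods converge and the primitives converge locally uniformly. The limit is the primitive of a periodic function with values in $[0,\bar\beta]$. Integration by parts shows that the Fourier coefficients converge, so this function belongs to $\B^+_\infty(1)$. This compactness and Lemma \ref{one} imply
$$
\sup\big\{\|\I(f-g)\|_{[0,T]}:\ f,g\in\B^+_\infty(1),\ \|\I(f-g)\|_{[0,1]}\le r\big\}\to0\quad\text{as }r\downarrow0.
$$
Lemmas \ref{stat}(i) and \ref{ode} complete the proof.\eop

\section{Conclusion}

Under (A1)--(A3) and with coefficients of arbitrary sign, the prediction rate $\varepsilon$ is uniform in the number of harmonics exactly when two cycles are guaranteed to lie in the observation interval. With fewer cycles and $T\ge P+1/2$, the loss is exponential with base $\cot^4(\pi/(8P))$. For periods bounded away from zero, replacing least squares by another method can then gain only a power of $K$, whereas the sign restriction of \cite{ES} removes the exponential factor.

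We have not determined the exact powers of $K$, the critical case $\kappa\Gamma_P=1$, or the error for $T<P+1/2$ when $\varepsilon>e^{-K\Gamma_P}$. The rate in Theorem \ref{thm4} and the corresponding lower bounds without (A2) are also left open.

\begin{thebibliography}{99}\small
\bibitem{App} D. Applebaum, \emph{L\'evy Processes and Stochastic Calculus}, 2nd ed., Cambridge University Press, 2009.
\bibitem{Bar} A. H. Barnett, How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix? \emph{SIAM Rev.} 64 (2022), 105--131.
\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.
\bibitem{Cas} I. Castillo, Semi-parametric second-order efficient estimation of the period of a signal, \emph{Bernoulli} 13 (2007), 910--932.
\bibitem{Chr} M. G. Christensen, Accurate estimation of low fundamental frequencies from real-valued measurements, \emph{IEEE Trans. Audio Speech Lang. Process.} 21 (2013), 2042--2056.
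\bibitem{DL} D. L. Donoho and R. C. Liu, Geometrizing rates of convergence, II, \emph{Ann. Statist.} 19 (1991), 633--667.
\bibitem{ES} T. Easlick and W. Sun, Parameter estimation of stochastic SIR model driven by small L\'evy noise with time-dependent periodic transmission, arXiv:2303.07983.
\bibitem{FW} N. J. Fine and H. S. Wilf, Uniqueness theorems for periodic functions, \emph{Proc. Amer. Math. Soc.} 16 (1965), 109--114.
\bibitem{Gol} G. K. Golubev, Estimating the period of a signal of unknown shape corrupted by white noise, \emph{Problems Inform. Transmission} 24 (1988), 288--299.
\bibitem{GLV} R. Guy, C. Lar\'edo and E. Vergu, Parametric inference for discretely observed multidimensional diffusions with small diffusion coefficient, \emph{Stochastic Process. Appl.} 124 (2014), 51--80.
\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.
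\bibitem{KM} W. O. Kermack and A. G. McKendrick, A contribution to the mathematical theory of epidemics, \emph{Proc. R. Soc. Lond. A} 115 (1927), 700--721.
\bibitem{KS} M. Kobayashi and Y. Shimizu, Least squares estimators based on the Adams method for stochastic differential equations with small L\'evy noise, arXiv:2201.06787.
\bibitem{LMS} H. Long, C. Ma and Y. Shimizu, Least squares estimators for stochastic differential equations driven by small L\'evy noises, \emph{Stochastic Process. Appl.} 127 (2017), 1475--1495.
\bibitem{LSS} H. Long, Y. Shimizu and W. Sun, Least squares estimators for discretely observed stochastic processes driven by small L\'evy noises, \emph{J. Multivariate Anal.} 116 (2013), 422--439.
\bibitem{Red} R. M. Redheffer, Completeness of sets of complex exponentials, \emph{Adv. Math.} 24 (1977), 1--62.
\bibitem{SU} R. Shah and J. Urschel, On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices, arXiv:2604.15135.
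\bibitem{Sle} D. Slepian, Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case, \emph{Bell System Tech. J.} 57 (1978), 1371--1430.
\bibitem{TV} S. V. Tenneti and P. P. Vaidyanathan, Minimum data length for integer period estimation, \emph{IEEE Trans. Signal Process.} 66 (2018), 2733--2745.
\bibitem{Zha} R. Zhang, Optimal extrapolation bounds for sparse Fourier sums, arXiv:2607.10501.
\end{thebibliography}
\end{document}
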